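# Convex hulls of the single node and tree systems in the OSPF weight setting problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A router running OSPF divides its traffic equally among the outgoing arcs that it selects. Parmar, Ahmed and Sokol described the convex hull of a two-dimensional projection of the resulting single node set, and found some facets of the set itself. For a node with $n\ge3$ outgoing arcs and a fixed positive inflow, we determine the whole $2n$-dimensional hull. We characterize its facets as rigid arrangements of $n$ lines, give an exact extended formulation with $2n^2$ inequalities, and prove that every extended formulation needs at least $\lfloor n^2/4\rfloor$.

The facets are universal: up to scaling, every nonzero integer vector occurs as a list of coefficient differences of one facet, with $n$ polynomial in the encoding length of the vector. Separation is strongly polynomial, while membership is P-complete. The exact formulation extends to out-trees with fixed exogenous inflows, and has polynomial size when the depth is bounded. On paths of $p$ nodes with two outgoing arcs each, linear optimization is NP-hard and size $2^{\Omega(p/\log p)}$ can be necessary.

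## 1 Introduction

In the Open Shortest Path First (OSPF) protocol, link weights determine which arcs lie on shortest paths to a destination. Each router then shares the traffic for that destination equally among its shortest path arcs. The weight setting problem asks for weights that minimize congestion. Equal sharing is a nonlinear rule, and integer programming models express it through big-$M$ constraints. A natural step in strengthening these models is to find the convex hull of the rule at one node, and then at several connected nodes.

Fortz and Thorup [6] proved hardness results for weight setting and developed a local search method. Pióro et al. [12] gave a mixed integer formulation; see Bley et al. [3] for a survey. The work closest to ours is that of Parmar, Ahmed and Sokol [11], who isolated the single node set $X^1$. Their Theorem 1 gives the hull of its projection onto two coordinates, the common flow value and the number of selected arcs. They also found a family of valid inequalities indexed by ordered sets of arcs. They proved the facet property for sets of size at most one, and left separation open for larger sets. For two node and path systems they gave valid inequalities, but no hull.

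The set $X^1$ is also a unit-weight relative of the linear fractional sets of He, Liu and Tawarmalani [9]. They connect these sets to the Boolean quadric polytope, derive a hierarchy of relaxations, and show that linear optimization is NP-hard for general weights. We know of no earlier complete description of the hull of $X^1$, or of a superlinear lower bound on the size of its formulations.

In this paper we replace the planar hull of [11] by the hull of $X^1$ in all of its variables. For $n\ge3$ arcs and a fixed positive inflow we prove the following.

- The facets are exactly the inequalities given by rigid line arrangements (Theorem 1). They include the inequalities of [11] for all nonempty ordered sets (Proposition 1).
- The smallest extended formulation has $\Theta(n^2)$ inequalities (Theorems 1 and 2).
- Every rational polytope, given as a projection of a bounded linear program, is affinely equivalent to a section of the hull with $n$ polynomial in the encoding length of that program (Theorem 3). Our facet description is a rank criterion and not a list of coefficient patterns. Theorem 3 explains why: every pattern of coefficient differences occurs.

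We also obtain exact hulls for out-trees with fixed exogenous inflows, including both two node systems of [11] (Theorem 4). In the worst case their size must grow almost exponentially with the depth (Theorem 5).

The upper bounds apply standard tools: disjunctive programming [2] and the polyhedra of dynamic programs [10]. The main work lies in Theorems 2, 3 and 5. Theorem 2 uses the fooling set method [5, 15]. Theorem 3 is in the spirit of the universality theorem of De Loera and Onn [4] for transportation polytopes and begins with a coefficient reduction like theirs, but the geometric construction is different.

Section 2 sets up the model. Section 3 presents the hulls, the lower bounds and the separation algorithms, and Section 4 lists open questions. The two longer proofs are in the Appendix.

## 2 A mixed integer model of equal splitting

A node receives $b>0$ units of flow and has outgoing arcs $N=\{1,\dots,n\}$, where $n\ge3$. The variables are:

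- $x_i$, which equals one if arc $i$ is selected;
- $f_i$, the flow on arc $i$;
- $f_d$, the common flow on the selected arcs.

The single node set of [11] is
$$
X^1=\Big\{(f_d,f,x)\in\mathbb R_+\times\mathbb R_+^n\times\{0,1\}^n:\ \sum_i f_i=b,\ \ f_i\le bx_i,\ \ f_i\le f_d\le f_i+b(1-x_i)\ \ \forall i\Big\}.
$$
Writing $\chi^S$ for the incidence vector of $S$, its points are
$$
\xi(S)=\Big(\frac b{|S|},\ \frac b{|S|}\chi^S,\ \chi^S\Big),\qquad \emptyset\ne S\subseteq N .
$$
Changing $b$ only rescales the flow coordinates. With $z=\sum_i x_i$, Theorem 1 of [11] states that the projection of the convex hull $\mathrm{co}(X^1)$ onto $(f_d,z)$ is given by
$$
k(k+1)f_d+bz\ge(2k+1)b\quad(k=1,\dots,n-1),\qquad nf_d+bz\le(n+1)b .
$$

Using $\sum_i f_i=b$ to remove the constant term, we can write any linear inequality as
$$
\gamma f_d+\sum_{i\in N}(b\alpha_ix_i+\beta_if_i)\ge0. \tag{1}
$$
Associate with arc $i$ the line $\ell_i(t)=\alpha_it+\beta_i$. The left side of (1) at $\xi(S)$ is
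$$
\frac b{|S|}\Big(\gamma+\sum_{i\in S}\ell_i(|S|)\Big). \tag{2}
$$
Clearing the denominator in (2) amounts to the projective transformation used in [9].

Suppose (2) vanishes for all $S$. Sets of sizes one and two show that all the lines coincide. Sets of sizes one, two and three then show that all coefficients are zero. Thus the points $\xi(S)$ span $\mathbb R^{2n+1}$, and $\mathrm{co}(X^1)$ has dimension $2n$, as shown in [11].

An *extended formulation* of a polytope is a linear system whose solution set maps affinely onto the polytope. Its *size* is the number of inequalities. The minimum size is the *extension complexity*, which does not increase on taking faces or projections.

## 3 Convex hull descriptions

### 3.1 A single node system

Let $\ell=(\ell_1,\dots,\ell_n)$ be an arrangement of lines, with repetitions allowed. For $k\in N$, let $S_k$ consist of $k$ arcs with the smallest values $\ell_i(k)$. Put
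$$
\gamma(\ell)=-\min_{k\in N}\sum_{i\in S_k}\ell_i(k),
$$
and let $K$ be the set of indices attaining the minimum. If $k<n$ and the $k$-th and $(k+1)$-st smallest values of $\ell_i(k)$ are equal, let $T_k$ be the set of arcs with that value. Otherwise let $T_k=\emptyset$.

We call $\ell$ *rigid* if $\ell\neq0$ and the only solutions $(\ell',\gamma')$ of
$$
\ell'_i(k)=\ell'_j(k)\quad(i,j\in T_k),\qquad \gamma'+\sum_{i\in S_k}\ell'_i(k)=0\qquad\text{for all }k\in K \tag{3}
$$
are the multiples of $(\ell,\gamma(\ell))$. Rigidity can be tested by sorting and one rank computation.

**Theorem 1.** *Let $n\ge3$ and $b>0$.*

*(a) The facets of $\mathrm{co}(X^1)$ are exactly those defined by (1) with $\ell$ rigid and $\gamma=\gamma(\ell)$. These inequalities and $\sum_i f_i=b$ describe $\mathrm{co}(X^1)$.*

*(b) The following system is an extended formulation of $\mathrm{co}(X^1)$ of size $2n^2$:*
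$$
0\le u_{ik}\le\lambda_k\quad(i,k\in N),\qquad \sum_iu_{ik}=k\lambda_k\quad(k\in N),\qquad \sum_kk\lambda_k=b, \tag{4}
$$
$$
f_d=\sum_k\lambda_k,\qquad f_i=\sum_ku_{ik},\qquad bx_i=\sum_kku_{ik}\quad(i\in N). \tag{5}
$$

*Proof.* (a) By (2), inequality (1) is valid and tight at some point of $X^1$ exactly when $\gamma=\gamma(\ell)$. Its tight sets are then the sets of size $k\in K$ that agree with $S_k$ outside $T_k$.

If $T_k\ne\emptyset$, then $S_k$ contains some but not all of $T_k$. Exchanging one element inside $T_k$ shows that a linear form $(\ell',\gamma')$ vanishes at all tight points exactly when it satisfies (3). The face is a facet exactly when these forms constitute a one-dimensional space.

(b) If $|S|=k$, the point $\xi(S)$ is obtained with $\lambda_k=b/k$, $u_{ik}=(b/k)\chi^S_i$ and all other $\lambda$ and $u$ zero.

Conversely, take a solution of (4)–(5). For $\lambda_k>0$, the vector $(u_{ik}/\lambda_k)_{i\in N}$ lies in the integral polytope $\{y\in[0,1]^n:\sum_i y_i=k\}$. It is therefore a convex combination $\sum_{|S|=k}\omega_S\chi^S$. Then
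$$
(f_d,f,x)=\sum_{k:\lambda_k>0}\ \sum_{|S|=k}\frac{k\lambda_k}b\,\omega_S\,\xi(S),
$$
and the weights sum to one. □

The inequalities of the planar theorem of [11] are the case in which all $n$ lines coincide.

Part (b) also covers an inflow that varies in an interval with positive endpoints. Since $\xi(S)$ is affine in $b$, only the two endpoints matter, and the disjunctive formulation [2] of two copies of (4)–(5) gives the hull.

Next, let $C=(c_1,\dots,c_m)$ be a list of distinct arcs. Put $C_j=\{c_1,\dots,c_j\}$ and $G=N\setminus C_m$. The inequalities (14) of [11], which we call *chain inequalities*, are
$$
k(k+1)f_d+b\sum_{i\in G}x_i-b\sum_{j=1}^mx_{c_j}+2\sum_{j=1}^m(k+j)f_{c_j}\ge(2k+1)b. \tag{6}
$$
With $g=|S\cap G|$ and $s=|S\cap C_m|$, expansion shows that the slack of (6) at $\xi(S)$ is
$$
\frac b{|S|}\Big[(g-k)(g-k-1)+\Big(2\sum_{j:\,c_j\in S}j-s(s+1)\Big)\Big]. \tag{7}
$$
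Both terms in the square brackets are nonnegative for every integer $k$. So (6) is valid, and its tight sets are the nonempty sets $C_j\cup R$ with $0\le j\le m$, $R\subseteq G$ and $|R|\in\{k,k+1\}$.

**Proposition 1.** *Inequality (6) defines a facet of $\mathrm{co}(X^1)$ whenever $m\ge1$ and $1\le k\le n-m-1$. In particular, $\mathrm{co}(X^1)$ has at least $n!/2$ facets.*

*Proof.* Let $(\ell',\gamma')$ vanish at all tight points. We have $1\le k<|G|$, so varying $R$ with $|R|=k$, for $j=0$ and $j=1$, shows that the lines $\ell'_i$, $i\in G$, agree at $k$ and at $k+1$. Hence they are a single line $\alpha't+\beta'$.

The sets with $j=0$ give $\gamma'+\beta't+\alpha't^2=0$ for $t=k,k+1$. This leaves one degree of freedom. For $j=1,\dots,m$ in turn, the sets $C_j\cup R$ determine $\ell'_{c_j}$ at $k+j$ and $k+j+1$, and so determine that line. The solution space is therefore one-dimensional.

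Taking $m=n-2$ and $k=1$ gives $n!/2$ inequalities whose forms (1) are pairwise non-proportional. □

Both of our lower bounds for $X^1$ use the following face. For $1\le r\le|G|$, add the inequalities (6) with $k=r-1$ and $k=r$. By (7), the sum defines the face
$$
F(C,r)=\mathrm{co}\{\xi(C_j\cup R):\ 0\le j\le m,\ R\subseteq G,\ |R|=r\}.
$$
All variables $x_i$, $i\in G$, have the same coefficient in this sum.

**Lemma 1.** *The face $F(C,r)$ is the projection of the solutions of (4)–(5) in which*

- *$\lambda_k=0$ unless $r\le k\le r+m$, and*
- *$u_{c_jk}=\lambda_k$ for $k\ge r+j$, and $u_{c_jk}=0$ for $k<r+j$.*

*In such a solution, the equation $\sum_iu_{ik}=k\lambda_k$ reduces to $\sum_{i\in G}u_{ik}=r\lambda_k$. Moreover, $\lambda$ is a linear function of the projected point:*
$$
\lambda_{r+j}=f_{c_j}-f_{c_{j+1}}\quad(0\le j\le m),\qquad\text{where }f_{c_0}=f_d,\ \ f_{c_{m+1}}=0 .
$$

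*Proof.* The solutions assigned to the vertices of $F(C,r)$ in Theorem 1(b) have this form. Conversely, the decomposition in that proof preserves coordinates equal to zero or one, so it uses only sets $C_{k-r}\cup R$ with $|R|=r$. The last two claims follow by substitution. □

**Theorem 2.** *Every extended formulation of $\mathrm{co}(X^1)$ has size at least $\lfloor n^2/4\rfloor$. Hence the extension complexity of $\mathrm{co}(X^1)$ is $\Theta(n^2)$.*

*Proof.* Take $m=\lfloor n/2\rfloor$ and $F=F(C,1)$. The vertices of $F$ are $\xi_{ik}=\xi(C_{k-1}\cup\{i\})$ for $i\in G$ and $1\le k\le m+1$. For $i\in G$ and $1\le h\le m$ define
$$
\varphi_{ih}=bx_i-hf_i+\sum_k(h-k)^+\lambda_k ,
$$
where $a^+=\max\{a,0\}$. By Lemma 1 this is a linear function on $F$, and
$$
\varphi_{ih}(\xi_{i'k})=\frac bk\begin{cases}(k-h)^+&\text{if }i'=i,\\ (h-k)^+&\text{if }i'\ne i.\end{cases}
$$
So $\varphi_{ih}$ is nonnegative on $F$. Its zero set in $F$ is a face $F_{ih}$ of $\mathrm{co}(X^1)$ that contains $\xi_{ih}$ but not $\xi_{i,h+1}$.

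Consider an extended formulation, and fix a preimage of each vertex. The preimage of $F_{ih}$ is a nonempty face of the extension. Hence some inequality of the formulation is tight on this face and slack at the preimage of $\xi_{i,h+1}$. Assign this inequality to $(i,h)$.

Take distinct pairs $(i,h)$ and $(i',h')$ with $h\le h'$.

- If $i\ne i'$, then $\xi_{i',h'+1}\in F_{ih}$.
- If $i=i'$, then $h<h'$ and $\xi_{i,h+1}\in F_{ih'}$.

In each case the inequality assigned to one pair is tight at a point where the inequality assigned to the other is slack. So the $m(n-m)=\lfloor n^2/4\rfloor$ pairs receive distinct inequalities. □

### 3.2 Universality of the facets

After shifting, scaling and adding slack variables, a projection of a bounded rational linear program takes the form
$$
Q=\{(w_1,\dots,w_s):\ Aw=a,\ \ 0\le w\le\mathbf 1\}, \tag{8}
$$
where $A$ and $a$ are integral and $w$ may have more than $s$ coordinates. Let $\mathbf e_i$ be the unit vector of the coordinate $x_i$.

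**Theorem 3.** *Let $b=1$. Given (8), one can construct in polynomial time an integer $n$ of polynomial magnitude, a rational point $\xi^0\in\mathbb R^{2n+1}$ satisfying $\sum_i f_i=b$, a rational $\delta>0$, and distinct arcs $i_1,i_1',\dots,i_s,i_s'$ such that, for every $y\in\mathbb R^s$,*
$$
y\in Q\iff \xi^0+\delta\sum_{h=1}^sy_h(\mathbf e_{i_h}-\mathbf e_{i'_h})\in\mathrm{co}(X^1).
$$

*Proof.* See Appendix. □

The idea is that an arrangement of lines forces all variables $u_{ik}$ except those at chosen point–line incidences. A line through three chosen points retains one degree of freedom. A closed polygon of such lines then acts as one column of the linear program.

**Corollary 1.** *For every nonzero $\pi\in\mathbb Z^s$ there is an $n$, polynomial in the encoding length of $\pi$, and a facet (1) of $\mathrm{co}(X^1)$ such that*
$$
\alpha_{i_h}-\alpha_{i'_h}=\rho\,\pi_h\qquad(h=1,\dots,s)
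$$
*for some $\rho>0$ and distinct arcs $i_h,i_h'$. Consequently, there is a constant $c>0$ such that, for infinitely many $n$, some facet cannot be written with integer coefficients of absolute value below $2^{n^c}$.*

*Proof.* Let $Q=\{y\in[0,1]^s:2\pi^{T}y\ge\sum_h\pi_h\}$. It has the form (8), with the equation $2\pi^Ty-\|\pi\|_1w_{s+1}=\sum_h\pi_h$. It is full-dimensional, and its last inequality defines a facet, because the hyperplane passes through the center of the cube.

Substituting the point of Theorem 3 into the facet inequalities of $\mathrm{co}(X^1)$ gives a finite description of $Q$. One of the resulting inequalities must be a positive multiple of that last inequality. This proves the first claim.

For the second, take $\pi=(1,2^L)$. Adding a multiple of $\sum_i f_i=b$ does not change the coefficients of $x$. If these coefficients are integers, two of them differ by at least $2^L$, while $n$ is polynomial in $L$. □

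### 3.3 A multiple node system

Let $T$ be a rooted tree with node set $V$ and arcs directed away from the root. Node $v$ has a set $O_v$ of $n_v\ge1$ outgoing arcs. Some lead to its children, and the others leave the system. The *inflow* of $v$ is a fixed exogenous amount $b_v\ge0$ plus the flow on the arc from its parent, if any.

A node with inflow $q$ selects a set $S_v\subseteq O_v$, which must be nonempty if $q>0$. It sets $f_{d_v}=q/|S_v|$, with $0/0=0$. For $e\in O_v$ it sets $x_e=\chi^{S_v}_e$ and $f_e=f_{d_v}x_e$. Let $X^T$ be the set of vectors $(f_d,f,x)$ obtained in this way. The two node sets $X^2$ and $X^{2+}$ of [11] are special cases, as is the path system considered there.

Every inflow of $v$ lies in the set $B_v$ defined as follows. At the root, $B_v=\{b_v\}$. For a child $v'$ of $v$,
$$
B_{v'}=\{b_{v'}\}\cup\{b_{v'}+q/k:\ q\in B_v,\ 1\le k\le n_v\}.
$$
Introduce variables $\mu_{vqk}$ and $\nu_{eqk}$ for $e\in O_v$, $q\in B_v$ and $1\le k\le n_v$, allowing also $k=0$ when $q=0$. Consider the constraints
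$$
0\le\nu_{eqk}\le\mu_{vqk},\qquad \sum_{e\in O_v}\nu_{eqk}=k\mu_{vqk},\qquad \sum_k\mu_{vb_vk}=1\ \text{ for the root }v, \tag{9}
$$
$$
\sum_k\mu_{v'q'k}=\sum_{(q,k):\ b_{v'}+q/k=q'}\nu_{eqk}\ +\ [q'=b_{v'}]\sum_{q,k}(\mu_{vqk}-\nu_{eqk}), \tag{10}
$$
$$
x_e=\sum_{q,k}\nu_{eqk},\qquad f_e=\sum_{q,k}\frac qk\,\nu_{eqk},\qquad f_{d_v}=\sum_{q,k}\frac qk\,\mu_{vqk}. \tag{11}
$$
Equation (10) is imposed for every tree arc $e=(v,v')$ and every $q'\in B_{v'}$. The bracket is one if its condition holds and zero otherwise.

**Theorem 4.** *System (9)–(11) is an extended formulation of $\mathrm{co}(X^T)$ of size $O(\sum_v|B_v|n_v^2)$. For two nodes the size is $O(n_1^2+n_1n_2^2)$. If every $n_v\le\Delta$, where $\Delta\ge2$, and every path from the root has at most $h$ nodes, the size is $O(|V|\Delta^{h+1})$. If in addition only the root has exogenous inflow, the size is also $O(|V|\Delta^2h^{\Delta-1})$.*

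*Proof.* Given a point of $X^T$, set $\mu_{vqk}=1$ for the actual inflow $q$ and $k=|S_v|$, and zero otherwise. Together with $\nu_{eqk}=x_e\mu_{vqk}$, this satisfies (9)–(11).

Conversely, given a solution, generate a random point of $X^T$ from the root downward. If $v$ receives inflow $q$, choose $k$ with probability proportional to $\mu_{vqk}$. Then choose a $k$-subset of $O_v$ containing each $e$ with probability $\nu_{eqk}/\mu_{vqk}$. Such a distribution exists by (9), as in Theorem 1(b).

We claim that $v$ receives inflow $q$ with probability $\sum_k\mu_{vqk}$. This holds at the root. If it holds at $v$, then $\nu_{eqk}$ is the probability that $v$ has inflow $q$ and selects $k$ arcs including $e$. Equation (10) then gives the claim for each child. By (11), the given point is the expectation of the random point.

For the size bounds, $|B_{v'}|\le1+n_v|B_v|$, so $|B_v|\le2\Delta^{h-1}$. Suppose that only the root has exogenous inflow. A positive element of $B_v$ is then determined by the multiplicities of $2,\dots,\Delta$ in a product of fewer than $h$ factors. Hence $|B_v|\le1+h^{\Delta-1}$. □

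For a path of $p$ nodes with two outgoing arcs each, this formulation has size $O(2^p)$. The exponent is optimal up to a logarithmic factor.

**Theorem 5.** *Let $T$ be a path of $p$ nodes, each with two outgoing arcs. Linear optimization over $X^T$ is NP-hard when the inflows and costs are rational numbers encoded in binary. For infinitely many $p$, there are inflows for which $\mathrm{co}(X^T)$ has extension complexity $2^{\Omega(p/\log p)}$.*

*Proof.* See Appendix. □

### 3.4 Separation

**Proposition 2.** *The separation problem for $\mathrm{co}(X^1)$ can be solved in strongly polynomial time. Membership in $\mathrm{co}(X^1)$, with $n$ part of the input, is P-complete under logarithmic space reductions.*

*Proof.* The sum of the $k$ smallest values $\ell_i(k)$ equals $\max_\theta\{k\theta-\sum_i(\theta-\ell_i(k))^+\}$. So (1) is valid exactly when there are $\theta_k$ and $\nu_{ik}\ge0$ with
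$$
\nu_{ik}\ge\theta_k-k\alpha_i-\beta_i,\qquad \gamma+k\theta_k\ge\sum_i\nu_{ik}\qquad(i,k\in N).
$$
Given a point, first check $\sum_i f_i=b$. Then minimize the left side of (1) subject to these constraints and $-1\le\alpha_i,\beta_i,\gamma\le1$. The minimum is negative exactly when the point lies outside the hull. The constraint matrix has integer entries of absolute value at most $n$. Tardos's algorithm [14] uses a number of arithmetic operations polynomial in the encoding length of the constraint matrix, so it is strongly polynomial here.

For hardness, use the P-complete circuit value problem with NOT and AND gates, and its usual linear encoding [8]. Fix the input variables and require the output to be one. Write $w+w'=1$ for a NOT gate. For an AND gate write
$$
w+z_1=w',\qquad w+z_2=w'',\qquad w'+w''-w+z_3=1,
$$
with all variables in $[0,1]$. The system is feasible exactly when the circuit accepts.

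Apply Theorem 3 with $s=0$. For this system every integer in the construction is polynomially bounded. Steps 1–4 of its proof use only counting, arithmetic on such integers, and search over ranges of polynomial length. They therefore run in logarithmic space. □

The chain inequalities have a much simpler routine, which settles the question left open in Section 3.5 of [11].

**Proposition 3.** *A most violated inequality (6), over all lists $C$ and all $1\le k\le n-m-1$, can be found with $O(n^2)$ arithmetic operations.*

*Proof.* The slack of (6) is
$$
b\sum_{i\in N}x_i+k(k+1)f_d-(2k+1)b+\sum_{j=1}^m\big(2(k+j)f_{c_j}-2bx_{c_j}\big).
$$
For a fixed set of arcs, it is smallest when they are listed by nonincreasing flow. Relabel so that $f_1\ge\dots\ge f_n$. Put $\Phi(i,0)=+\infty$, and for $1\le h\le n-1$ put
$$
\Phi(0,h)=h(h+1)f_d-(2h+1)b,
$$
$$
\Phi(i,h)=\min\{\Phi(i-1,h),\ \Phi(i-1,h-1)+2hf_i-2bx_i\}.
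$$
By induction, $b\sum_{j\in N}x_j+\Phi(i,h)$ is the least slack over lists drawn from the first $i$ arcs with $k+m=h$. Minimizing $\Phi(n,h)$ over $h$ and backtracking gives the inequality. □

## 4 Conclusions

The full hull of the single node system has extension complexity $\Theta(n^2)$. Its facets have an exact characterization, and they can have arbitrary coefficient differences. One quadratic-size formulation therefore implies a factorial number of cuts, some with very large coefficients. Exact formulations of polynomial size exist for out-trees of bounded depth, but not for all paths.

These results concern subsystems of the weight setting problem. They do not address the shortest path constraints, and we have not tested the formulations computationally. We leave open the leading constant in Theorem 2, which lies between $1/4$ and $2$, and whether the cubic bound for two nodes is optimal.

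## Appendix

### Proof of Theorem 3

We choose a convenient $b$ in Step 4. Dividing the flow coordinates by $b$ afterwards gives the statement for $b=1$.

**Step 1: small coefficients.** Replace each upper bound in (8) by an equation with a slack variable. For each variable $w_j$, create its multiples $w_j^{(l)}=2^lw_j$ using
$$
w_j^{(0)}=w_j,\qquad \hat w_j^{(l)}=w_j^{(l)},\qquad w_j^{(l+1)}=w_j^{(l)}+\hat w_j^{(l)}.
$$
Expand the entries of $A$ in binary, and add $w_h=y_h$, $h\le s$, as the first $s$ rows. We obtain a matrix $A'$ with entries in $\{0,\pm1\}$ and no zero column, such that $y\in Q$ exactly when
$$
A'w=a'+y',\qquad w\ge0 \tag{12}
$$
is feasible. Here $a'$ is integral and $y'=(y,0,\dots,0)$. Choose an integer $W$ of polynomial encoding length that bounds all coordinates of all solutions of (12) and satisfies $W\ge|a'_h|+1$ for every row $h$.

**Step 2: a configuration of points and lines.** Work in a space with the following unit vectors: one vector $Z$, two vectors $P_h^+,P_h^-$ for each row $h$, and one vector $U_j$ for each column $j$. The four *terminals* of row $h$ are $P_h^\pm$ and $P_h^\pm+Z$. Its two *input lines* join $P_h^+$ to $P_h^++Z$ and $P_h^-$ to $P_h^-+Z$. They are parallel.

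Let column $j$ have its nonzero entries in rows $h_1,\dots,h_L$. Put $(R_p,R_p')=(P^+_{h_p},P^-_{h_p})$ if the entry in row $h_p$ is $+1$, and exchange the two points if it is $-1$. Let $M_1,\dots,M_{4L}$ be the sequence
$$
R_1+Z,\ R_1'+Z,\ \dots,\ R_L+Z,\ R_L'+Z,\quad R_1',\ R_1,\ \dots,\ R_L',\ R_L .
$$
Define $V_0=U_j$ and $V_l=2M_l-V_{l-1}$. With $D_p=2(R_p'-R_p)$ we have, for $0\le p\le L$,
$$
V_{2p}=U_j+D_1+\dots+D_p,\qquad V_{2L+2p}=U_j+D_{p+1}+\dots+D_L .
$$
In particular $V_{4L}=V_0$. We have built a closed polygon whose edge midpoints are $M_1,\dots,M_{4L}$.

The vertices $V_0,\dots,V_{4L-1}$ are distinct. The even ones have $U_j$-coordinate $1$, and they differ because the $D_p$ are linearly independent. The odd ones have $U_j$-coordinate $-1$. For odd $l$, the $Z$-coordinate of $V_l$ identifies the half of the sequence containing $M_l$. The sum of the $P_h^+$- and $P_h^-$-coordinates of $V_l$ is $2$ for the row of $M_l$ and $0$ for other rows. The half and the row together determine $l$.

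Let $\Pi$ consist of all terminals and all polygon vertices. Their coordinates are integers of absolute value at most $4$. Let $G_0$ index the input lines and the lines through the polygon edges.

The line through edge $l$ of polygon $j$ meets $\Pi$ only in $V_{l-1},M_l,V_l$. Indeed, the $U_j$-coordinate is injective on this line, and takes only the values $0,\pm1$ on $\Pi$. An input line meets $\Pi$ only in its two terminals, because all its $U$-coordinates vanish.

**Step 3: projection to the plane.** We use the following observation. Given $I$ nonzero vectors in $\mathbb Z^D$ with entries of absolute value at most $B$, choose the least prime $p>\max\{B,ID\}$. Each vector is the coefficient vector of a nonzero polynomial modulo $p$, which has fewer than $D$ roots. Some residue $\zeta$ is a root of none of these polynomials. The integer linear form with coefficients $1,\zeta,\dots,\zeta^{D-1}$, reduced modulo $p$, is then nonzero on all the vectors.

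Apply this to the differences of distinct points of $\Pi$. We get a linear form $t$ that is injective on $\Pi$. Changing its sign if necessary, assume $\tau=t(Z)>0$.

For each non-collinear triple $P,P',P''\in\Pi$, the vector
$$
(t(P'')-t(P'))P+(t(P)-t(P''))P'+(t(P')-t(P))P''
$$
is nonzero, because its three coefficients are nonzero and sum to zero. A second application gives a linear form $\theta$ that is nonzero on all these vectors. The map $(t,\theta)$ thus sends non-collinear triples of $\Pi$ to non-collinear triples in the plane. Both forms have polynomially bounded coefficients.

Put $H=|G_0|$ and $r=H|\Pi|$. Add a constant to $t$ so that $J=t(\Pi)$ has minimum $r$, and let $r+m$ be its maximum. Identify each point of $\Pi$ with its abscissa $k\in J$, and write $\theta_k$ for its ordinate.

Line $i\in G_0$ becomes the graph of an affine function $\ell_i$. The equality $\ell_i(k)=\theta_k$ holds exactly at the incidences listed in Step 2. The two input lines of a row have the same slope.

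**Step 4: a point of the hull.** Treat the elements of $G_0$ as arcs. For $i\in G_0$ and $k\in J$ set
$$
u^0_{ik}=\begin{cases}1&\text{if }\ell_i(k)>\theta_k,\\ 0&\text{if }\ell_i(k)<\theta_k,\\ 1/2&\text{if }\ell_i(k)=\theta_k.\end{cases}
$$
Make one exception in each polygon: set $u^0_{ik}=0$ when $i$ is its first edge and $k$ is its vertex $V_0$.

Let $\rho_k=\sum_{i\in G_0}u^0_{ik}\in[0,H]$. For each $k\in J$, add $H$ pairs of *padding arcs*, with values $u^0$ on $J$ as follows:

- The first arc of a pair has value $1$ below $k$, value $1-\rho_k/H$ at $k$, and value $0$ above $k$.
- The second has value $0$ up to and including $k$, and value $1$ above $k$.

Let $G$ consist of $G_0$ and the padding arcs. For every $k\in J$,
$$
\sum_{i\in G}u^0_{ik}=\rho_k+H(|J|-1)+(H-\rho_k)=r .
$$
Add a list $C$ of $m$ further arcs, so that $n=|G|+m$. Put $\lambda_k=1$ for $k\in J$. For $k\notin J$ put $\lambda_k=0$ and $u^0_{ik}=0$. Take $b=\sum_{k\in J}k$. By Lemma 1, these data define a point $\bar\xi\in F(C,r)$.

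Let $i_h$ and $i_h'$ be the arcs of the input lines through $P_h^+$ and $P_h^-$, respectively. Define
$$
\kappa_h=\frac{a'_h+y'_h}{2W},\qquad \xi^y=\bar\xi+\frac\tau b\sum_h\kappa_h(\mathbf e_{i_h}-\mathbf e_{i_h'}),
$$
where the sum is over all rows. This has the form stated in the theorem, with $\xi^0$ its value at $y=0$ and $\delta=\tau/(2Wb)$. The construction takes polynomial time.

**Step 5: equivalence.** The point $\xi^y$ lies on the hyperplane defining $F(C,r)$, since all $x_i$, $i\in G$, have the same coefficient there. So it lies in $\mathrm{co}(X^1)$ exactly when it lies in $F(C,r)$.

Its flow coordinates are those of $\bar\xi$, so Lemma 1 forces the same $\lambda$. Membership is therefore equivalent to the existence of $\Delta\in\mathbb R^{G\times J}$ with $0\le u^0+\Delta\le1$ and
$$
\sum_{i\in G}\Delta_{ik}=0,\qquad \sum_k\Delta_{ik}=0,\qquad \sum_kk\Delta_{ik}=\begin{cases}\tau\kappa_h&\text{if }i=i_h,\\ -\tau\kappa_h&\text{if }i=i_h',\\ 0&\text{otherwise.}\end{cases} \tag{13}
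$$

Suppose such a $\Delta$ exists. For a padding arc $i$ created at $k$, (13) gives $\sum_{k'}(k'-k)\Delta_{ik'}=0$. The bounds on $u^0+\Delta$ force all terms to be nonnegative for the first arc of a pair, and nonpositive for the second. So $\Delta_{ik'}=0$ for $k'\ne k$, and then $\Delta_{ik}=0$ as well.

Since the input lines of a row have equal slopes, (13) now gives
$$
\sum_{i\in G_0}\sum_{k\in J}(\ell_i(k)-\theta_k)\Delta_{ik}=0 .
$$
Every term is nonpositive by the choice of $u^0$. Hence $\Delta$ is supported on the incidences.

For $\Delta$ with this support, the last two conditions of (13) say precisely the following.

- On edge $l$ of polygon $j$, the values at $(V_{l-1},M_l,V_l)$ are $\eta_{jl}(1,-2,1)$ for some number $\eta_{jl}$.
- The two input arcs of row $h$ together have the values $\kappa_h\sigma_h$. Here $\sigma_h$ equals $+1$ at $P_h^++Z$ and $P_h^-$, equals $-1$ at $P_h^+$ and $P_h^-+Z$, and is zero elsewhere.

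It remains to impose the first condition of (13). Each polygon vertex lies on just its two edges. The condition at these vertices is therefore $\eta_{jl}=(-1)^{l-1}\eta_j$ for a single number $\eta_j$.

Polygon $j$ then contributes $-2\eta_j$ at its odd-numbered midpoints and $2\eta_j$ at its even-numbered midpoints. By the order of the $M_l$, its total contribution is $-2\eta_j\sum_hA'_{hj}\sigma_h$. The $\sigma_h$ have disjoint supports, so the condition at the terminals is
$$
A'\eta=\kappa/2 .
$$
Finally, the bounds $0\le u^0+\Delta\le1$ at the incidences are equivalent to $0\le\eta_j\le1/4$ and $|\kappa_h|\le1/2$. The bound $\eta_j\ge0$ comes from the exceptional incidence in Step 4.

Thus $\xi^y\in\mathrm{co}(X^1)$ exactly when $|\kappa_h|\le1/2$ for all $h$ and $A'\eta=\kappa/2$ has a solution with $0\le\eta\le1/4$. If such an $\eta$ exists, then $w=4W\eta$ solves (12), so $y\in Q$. Conversely, if $y\in Q$, then $y\in[0,1]^s$ and (12) has a solution with $0\le w\le W$. Then $|\kappa_h|\le1/2$ for all $h$, and $\eta=w/(4W)$ meets the conditions. □

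### Proof of Theorem 5

Let $a_0,a_1,\dots,a_d$ be nonnegative integers. We construct a face of $\mathrm{co}(X^T)$ that projects onto the subset sum polytope
$$
\mathrm{co}\Big\{s\in\{0,1\}^d:\ \sum_{l=1}^da_ls_l=a_0\Big\}. \tag{14}
$$

Take a path with nodes $1,\dots,2d$. Each node has a *forward* arc and a *side* arc. The side arcs and the last forward arc leave the system. Put $D=2+2\sum_{l=1}^da_l$. The exogenous inflows are $b_1=D+1$, $b_{2l}=2^{1-l}a_l$, and zero at the other nodes.

Let $s_l$ and $s_l'$ be the selection variables of the side arcs at nodes $2l-1$ and $2l$. Let $h_0=b_1$, and let $h_l$ be $2^l$ times the flow on the forward arc of node $2l$.

We define affine functions $\varphi_0,\dots,\varphi_{d+1}$, each nonnegative at the points of $X^T$ where its predecessors vanish. Let $\varphi_0$ be the sum of $1-x_e$ over the forward arcs. Where $\varphi_0=0$,
$$
h_l=\frac{2h_{l-1}}{(1+s_l)(1+s_l')}+(2-s_l')a_l .
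$$
For $1\le l\le d$ put
$$
\varphi_l=h_l-h_{l-1}-(2-s_l')a_l+D(s_l+s_l'-1).
$$
Where $\varphi_0=0$, this function takes the values
$$
\varphi_l=\begin{cases}h_{l-1}-D&\text{if }s_l=s_l'=0,\\ 0&\text{if }s_l+s_l'=1,\\ D-h_{l-1}/2&\text{if }s_l=s_l'=1.\end{cases}
$$
If $s_j+s_j'=1$ for all $j<l$, then
$$
h_{l-1}=h_0+\sum_{j<l}(1+s_j)a_j\in[D+1,\,2D-1]. \tag{15}
$$
By induction, $\varphi_l$ is nonnegative where its predecessors vanish, and is zero there exactly when $s_l+s_l'=1$. The common zeros of $\varphi_0,\dots,\varphi_d$ in $X^T$ are thus indexed by $s\in\{0,1\}^d$.

At these points the side arc of node $2l-1$ carries flow $2^{-l}s_lh_{l-1}$. By (15), the product $s_l\sum_{j<l}a_js_j$ is a linear function of this flow and of $s_l$. Hence
$$
\Big(\sum_{l=1}^da_ls_l-a_0\Big)^2=a_0^2+\sum_{l=1}^d(a_l^2-2a_0a_l)s_l+2\sum_{l=1}^da_l\,s_l\sum_{j<l}a_js_j
$$
agrees at these points with an affine function, which we take as $\varphi_{d+1}$. Encoding subset sum by such a square is a standard device; see, for example, [9].

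All flows are multiples of $2^{-3d}$. So each $2^{3d}\varphi_l$ is integer valued on $X^T$, and its absolute value is bounded by an easily computed integer $M$ of polynomial encoding length. In the sum
$$
\varphi=\sum_{l=0}^{d+1}(M+1)^{d+1-l}\,2^{3d}\varphi_l ,
$$
the first nonzero term is positive and outweighs all later terms together. Therefore $\varphi\ge0$ on $X^T$, and its zeros correspond exactly to the solutions in (14). Minimizing $\varphi$ decides subset sum, which proves NP-hardness. The face $\varphi=0$ projects onto (14).

Göös, Jain and Watson [7, Theorem 1 and the remark following it] give an infinite family of bounded-degree graphs on $\nu$ nodes whose independent set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. We apply the usual reduction to subset sum, as in [1, 13].

For each edge $e=ij$, introduce a binary variable $s_e$ and require $s_i+s_j+s_e=1$. Multiply these equations by distinct powers of $4$ and add them. Each left side is at most $3$, so the single resulting equation has the same binary solutions as the system.

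This gives an instance of (14) with $d=\Theta(\nu)$ that projects onto the independent set polytope. Since $p=2d$, the extension complexity of $\mathrm{co}(X^T)$ is $2^{\Omega(p/\log p)}$. □
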